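\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Zmc}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HL}{\mathsf{HL}}
\newcommand{\GL}{\mathsf{GHL}}
\newcommand{\CL}{\mathsf{CHL}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\lit}{\mathsf{lit}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\cred}{\mathsf{cr}}
\newcommand{\home}{\mathsf{home}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\mos}{\mathsf{mos}}
\newcommand{\fit}{\mathsf{fit}}
\newcommand{\cov}{\mathsf{cov}}
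\newcommand{\nxt}{\mathsf{next}}
\newcommand{\seen}{\mathsf{seen}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\cmf}{\mathfrak{c}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\coh}{\rightsquigarrow}

\begin{document}

\title{Optimal Computation of Interpolants for\\ Hybrid Modal Logics with Grades or Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hybrid modal logics, a valid implication need not have a Craig interpolant. For the standard hybrid logics with and without graded modalities, Jung, Ko{\l}odziejski, and Wolter showed that an interpolant can be computed in fourfold exponential time if one exists, and they later lowered this to triply exponential time. We prove that doubly exponential time suffices. Without the universal modality, the interpolant is written out as a formula within this time. With it, the output is a DAG. We then turn to converse modalities, a case they left open. For hybrid logics with converse and without grades, we compute interpolants, if they exist, in triply exponential time and of triply exponential size. Both running times are optimal, as we show by matching lower bounds on DAG-size.
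\end{abstract}

\section{Introduction}

A \emph{Craig interpolant} for a valid implication $\varphi\to\psi$ is a formula that follows from $\varphi$, implies $\psi$, and mentions only non-logical symbols common to both. In knowledge representation, interpolants serve as explicit definitions, as referring expressions, and as concepts that separate data examples~\cite{JKK25}. For these purposes one needs the formula itself, so the cost of producing it matters.

Hybrid modal logics, known in description logic as logics with nominals, do not have the Craig interpolation property (CIP): some valid implications have no interpolant~\cite{ABM01}. Extending the language until CIP holds leads to undecidability~\cite{tC05}. One can decide whether a given implication has an interpolant~\cite{AJMOW23}, but the correctness of that procedure rests on compactness, and it returns no formula.

This paper determines the time needed to compute interpolants in nine hybrid logics. The basic logic $\Hmc$ is modal logic with nominals. Adding the operators $@_a$ gives $\Hmc_@$, and adding also the universal modality $U$ gives $\Hmc_{@,U}$. These three logics form the family $\HL$. Their extensions with graded modalities form $\GL=\{\Gmc,\Gmc_@,\Gmc_{@,U}\}$. Their extensions with converse modalities, without grades, form $\CL=\{\Hmc^-,\Hmc^-_@,\Hmc^-_{@,U}\}$.

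The first elementary bound is due to Jung, Ko{\l}odziejski, and Wolter~\cite{JKW26}, who construct interpolants for all logics in $\HL\cup\GL$ in fourfold exponential time and size. In the extended version of their paper they settle the worst-case size~\cite[Theorems~1.1 and~1.2]{JKW26ext}: it is triply exponential with the universal modality and doubly exponential without it. Their algorithms take triply exponential time in both cases. Our first result removes one more exponential from the running time.

\begin{theorem}\label{thm:main1}
Let $\Lmc\in\HL\cup\GL$, with grades written in binary. Given $\varphi,\psi\in\Lmc$ of total size $n$ such that $\varphi\to\psi$ has a Craig interpolant in $\Lmc$, a DAG representation of such an interpolant can be computed in time $2^{2^{O(n)}}$. If $\Lmc$ does not have the universal modality, the interpolant can be written out as a formula within the same bound.
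\end{theorem}

With the universal modality, the use of DAGs cannot be avoided, because of the size bound just quoted. Our second result concerns converse modalities, that is, the description logic $\mathcal{ALCIO}$ and its variants. Whether interpolant construction can be extended to them is raised as an open question in~\cite{JKW26}, and we know of no published elementary bound.

\begin{theorem}\label{thm:main2}
Let $\Lmc\in\CL$. Given $\varphi,\psi\in\Lmc$ of total size $n$ such that $\varphi\to\psi$ has a Craig interpolant in $\Lmc$, such an interpolant can be computed and written out as a formula in time $2^{2^{2^{O(n)}}}$.
\end{theorem}

Both theorems are optimal up to the constant in the topmost exponent.

\begin{theorem}\label{thm:main3}
For every $n\geq1$ there are implications of size $O(n)$ of the following two kinds.
\begin{enumerate}
\item An implication in $\Hmc$, of modal depth four, that has an interpolant in $\Hmc$ and whose interpolants in $\Gmc_{@,U}$ all have DAG-size at least $2^{2^{n-1}}$.
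\item An implication in $\Hmc^-$ that has an interpolant in $\Hmc^-$ and whose interpolants in $\Hmc^-_{@,U}$ all have DAG-size at least $2^{2^{2^n}-2}$.
\end{enumerate}
\end{theorem}

Doubly exponential lower bounds were already shown for DAG-size with the universal modality~\cite{JKW26} and for size without it~\cite{JKW26ext}. Part~1 says that the bound persists in $\Hmc$ when subformulae may be shared and the input has constant modal depth. The resulting picture is as follows, with tight bounds in the last two columns.

\begin{center}
\begin{tabular}{lccc}
\hline
Logics & Previous time bound & Time and DAG-size & Size\\
\hline
$\Hmc,\Hmc_@,\Gmc,\Gmc_@$ & 3-exp~\cite{JKW26ext} & 2-exp & 2-exp~\cite{JKW26ext}\\
$\Hmc_{@,U},\Gmc_{@,U}$ & 3-exp~\cite{JKW26ext} & 2-exp & 3-exp~\cite{JKW26ext}\\
$\Hmc^-,\Hmc^-_@,\Hmc^-_{@,U}$ & -- & 3-exp & 3-exp\\
\hline
\end{tabular}
\end{center}

Thus, over $\Hmc_{@,U}$, converse costs an exponential in DAG-size but none in size. The next example shows the task that both upper bounds have to solve.

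\begin{example}
Let $\varphi=\dia Ra\wedge\dia Sa$, where the nominal $a$ may not appear in the interpolant. For every finite set $\Delta$ of formulae, $\varphi$ implies $\bigvee_A(\dia RA\wedge\dia SA)$, where $A$ ranges over the conjunctions that fix a truth value for each member of $\Delta$. The nominal has been replaced by a description $A$. The difficulty is to find descriptions that are accurate enough for a given $\psi$ and still small.
\end{example}

We measure the accuracy of a description by a \emph{mosaic}, the set of types that it has not ruled out. A mosaic can shrink only exponentially often. We exploit this in two ways.

\begin{description}
\item[(histories)] Without converse, we refine the descriptions in rounds and record the mosaic of each nominal in each round. There may be doubly exponentially many rounds. A record, however, is determined by the rounds in which types drop out, so there are only doubly exponentially many records. The interpolant is an explicit Boolean combination of one formula per record.
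\item[(queries)] With converse, enlarging the mosaic of a successor creates obligations for its predecessor, and the correctness proof for the first construction breaks down. We give instead an algorithm that distinguishes two given models by asking doubly exponentially many questions about them. Its decision tree is the interpolant.
\end{description}

\subparagraph{Related Work.}
Mosaics and their elimination were used to decide interpolant existence in~\cite{AJMOW23}, and the elimination procedure in Section~\ref{sec:elim} is the one given there for $\mathcal{ALCIO}$, up to presentation. Associating one formula with each type goes back to~\cite{JKW25}, where DAGs for interpolants under $\mathcal{ALCH}$ ontologies, which have no nominals, are computed in doubly exponential time. Refining a case distinction on the nominals round by round is an idea of~\cite{JKW26}, and Hall's theorem is also used in~\cite{JKW26ext}. The passage from decision trees to formulae is that of Karchmer and Wigderson~\cite{KW90}. Our lower bound for converse uses a spy point~\cite{BS95}, and it distributes a counting argument over bisimilar points as in~\cite{AJMOW23,JKW26}. For the size of interpolants in modal logics without nominals, see~\cite{CKW26}.

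\section{Preliminaries}

Formulae of $\Hmc_{@,U}$ are built from propositional variables $p$, nominals $a$, and relation symbols $R$ by
\[
\varphi::=\top\mid p\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\dia R\varphi\mid @_a\varphi\mid\dia U\varphi .
\]
The logic $\Hmc_@$ omits $\dia U$, and $\Hmc$ omits $@_a$ as well. The logics in $\GL$ add $\dia{\geq k\,R}\varphi$ for relation symbols $R$ and $k\geq0$. We identify $\dia R$ with $\dia{\geq1\,R}$ and write $\dia{\leq k\,R}\varphi$ for $\neg\dia{\geq k+1\,R}\varphi$. The logics in $\CL$ add $\dia{R^-}\varphi$ to those in $\HL$. A \emph{role} is an expression $R$ or $R^-$, and $(R^-)^-=R$. Boxes and the other Boolean connectives are abbreviations. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

A \emph{model} $\M$ has a non-empty set of points. It interprets variables as sets of points, nominals as single points $a^\M$, and relation symbols as binary relations, and $R^-$ denotes the converse of $R$. For a role $P$, the formula $\dia{\geq k\,P}\varphi$ holds at $w$ if at least $k$ of the $P$-successors of $w$ satisfy $\varphi$. The formula $@_a\varphi$ holds if $\varphi$ holds at $a^\M$, and $\dia U\varphi$ holds if $\varphi$ holds somewhere in $\M$. The \emph{size} $|\varphi|$ counts the nodes of the syntax tree and the binary digits of the grades. The \emph{DAG-size} counts distinct subformulae. The \emph{modal depth} counts the nesting of modalities other than $@_a$ and $\dia U$.

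A \emph{signature} $\sigma$ is a finite set of variables, nominals, and relation symbols. Its variables and nominals are its \emph{atoms}, and a \emph{$\sigma$-role} is $R$ or $R^-$ with $R\in\sigma$. We write $\Lmc(\sigma)$ for the formulae of $\Lmc$ over $\sigma$. An \emph{$\Lmc(\sigma)$-separator} for $\varphi_1,\varphi_2$ is a formula $\theta\in\Lmc(\sigma)$ with $\varphi_1\models\theta$ and $\varphi_2\models\neg\theta$. The Craig interpolants for $\varphi\to\psi$ are the separators for $\varphi,\neg\psi$ over the shared signature, so we work with separators throughout.

\begin{definition}
A relation $Z$ between the points of $\M_1$ and $\M_2$ is an \emph{$\Lmc(\sigma)$-bisimulation} if the following hold.
\begin{enumerate}
\item Linked points satisfy the same atoms of $\sigma$.
\item If two points are linked and $R\in\sigma$, then each $R$-successor of either point is linked to an $R$-successor of the other. For $\Lmc\in\CL$, the same holds for $R^-$. For $\Lmc\in\GL$, each finite set of $R$-successors of either point can be mapped injectively to linked $R$-successors of the other.
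\item If $\Lmc$ has $@$, then $a^{\M_1}$ is linked to $a^{\M_2}$ for all nominals $a\in\sigma$.
\item If $\Lmc$ has $U$, then every point of either model is linked to some point.
\end{enumerate}
Formulae $\varphi_1,\varphi_2$ are \emph{jointly $\Lmc(\sigma)$-consistent} if some $\Lmc(\sigma)$-bisimulation links a point satisfying $\varphi_1$ to a point satisfying $\varphi_2$.
\end{definition}

By the usual induction, linked points satisfy the same $\Lmc(\sigma)$-formulae. Hence formulae that have an $\Lmc(\sigma)$-separator are not jointly $\Lmc(\sigma)$-consistent. For the upper bounds it therefore suffices to construct separators for formulae that are not jointly consistent.

In Sections~\ref{sec:forward} and~\ref{sec:converse} we fix $\Lmc$, $\sigma$, and $\varphi_1,\varphi_2$. The inputs belong to $\Lmc$, except that \emph{they may use $@$ and $U$ even if $\Lmc$ does not}. Let $n=|\varphi_1|+|\varphi_2|+|\sigma|$. Let $\sub$ consist of the subformulae of the inputs, the nominals occurring in them, and the atoms of $\sigma$.

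A \emph{type} is a subset of $\sub$ that respects $\top$, $\neg$, and $\wedge$, tagged with a \emph{side} $i\in\{1,2\}$. Types of different sides count as different. There are at most $\tau=2^{|\sub|+1}=2^{O(n)}$ types. A \emph{mosaic} is a set of types. A type is \emph{named} if it contains a nominal, and $\nu$ always denotes a named type. We write $\lit(t)$ for the conjunction of the atoms of $\sigma$ in $t$ and the negations of the other atoms of $\sigma$.

When a model is used on side $i$, we write $\tp(w)$ for the type of side $i$ that consists of the members of $\sub$ true at $w$. A named type $\nu$ is realized by at most one point of the model, which we denote by $x_\nu$.

\section{Separators in Hybrid and Graded Hybrid Logics}\label{sec:forward}

Let $\Lmc\in\HL\cup\GL$. We speak of the \emph{global case} if $\Lmc$ has $U$ or an input uses $U$, and of the \emph{local case} otherwise. The construction has $K$ rounds, where
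\[
K=2^\tau\ \text{ in the global case},\qquad K=(n+3)(\tau^2+\tau+1)\ \text{ in the local case}.
\]

\subsection{Plans and Profiles}

We first express that the successors of a point can be given types in a prescribed way. Let $\kappa$ be the maximum of $2$ and the grades in $\sub$, and let $T$ be a set of types of one side. For $f\colon T\to\{0,\dots,\kappa\}$ and $S\subseteq T$, put $f(S)=\sum_{s\in S}f(s)$. We call $f$ an \emph{$R$-plan for $t$ over $T$} if $f(\nu)\leq1$ for all named $\nu\in T$ and, for all $\dia{\geq k\,R}\chi\in\sub$,
\[
\dia{\geq k\,R}\chi\in t\quad\text{iff}\quad f(\{s\in T\mid\chi\in s\})\geq k .
\]
A non-empty $T$ is a \emph{profile} if the following hold for all $t\in T$.
\begin{itemize}
\item Each nominal $a\in\sub$ belongs to exactly one type in $T$, written $T(a)$.
\item For $@_a\chi\in\sub$, we have $@_a\chi\in t$ iff $\chi\in T(a)$. For $\dia U\chi\in\sub$, we have $\dia U\chi\in t$ iff $\chi$ belongs to some type in $T$.
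\item There is an $R$-plan for $t$ over $T$, for each $R$ in $\sigma$ or in the inputs.
\end{itemize}
The types realized in a model form a profile. Indeed, an $R$-plan for $\tp(w)$ is obtained by counting, up to $\kappa$, the $R$-successors of $w$ of each type.

An \emph{$f$-assignment} on a set $X$ is a relation $E\subseteq X\times T$ in which every member of $X$ occurs and which satisfies the following condition.
\begin{itemize}
\item For $\Lmc\in\HL$: a type $s$ occurs in $E$ iff $f(s)>0$.
\item For $\Lmc\in\GL$: $E$ is a function, and $\min(\kappa,|E^{-1}(s)|)=f(s)$ for all $s\in T$.
\end{itemize}
If $f$ is obtained by counting the $R$-successors of $w$, then in both cases $\tp$ is an $f$-assignment on these successors.

Let $\Theta=(\theta_s)_{s\in T}$ be a family of formulae. For $\Lmc\in\HL$, put
\[
\step_R(f,\Theta)=\bigwedge_{f(s)>0}\dia R\theta_s\ \wedge\ [R]\bigvee_{f(s)>0}\theta_s .
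\]
For $\Lmc\in\GL$, let $T_0=\{s\in T\mid f(s)<\kappa\}$ and put
\[
\step_R(f,\Theta)=\bigwedge_{S\subseteq T}\Bigl(\dia{\geq f(S)\,R}\bigvee_{s\in S}\theta_s\Bigr)\ \wedge\ \bigwedge_{S\subseteq T_0}\Bigl(\dia{\leq f(S)\,R}\bigwedge_{s\in T\setminus S}\neg\theta_s\Bigr).
\]

\begin{lemma}\label{lem:step}
A point $w$ satisfies $\step_R(f,\Theta)$ iff there is an $f$-assignment $E$ on its $R$-successors such that $v$ satisfies $\theta_s$ whenever $(v,s)\in E$.
\end{lemma}

\begin{proof}
The direction from right to left follows from the definitions. For the other direction and $\Lmc\in\HL$, let $E$ contain all $(v,s)$ such that $f(s)>0$ and the $R$-successor $v$ satisfies $\theta_s$.

Let $\Lmc\in\GL$. Create $f(s)$ \emph{slots} of type $s$ for each $s\in T$, and join a successor $v$ to the slots of type $s$ if $v$ satisfies $\theta_s$. The first group of conjuncts gives Hall's condition for the finite set of slots. By Hall's theorem, some matching covers all slots.

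Let $X$ be the set of successors that satisfy no $\theta_s$ with $s\notin T_0$. It is finite, by the conjunct for $T_0$ in the second group. Given $X'\subseteq X$, let $S\subseteq T_0$ contain those $s$ for which $\theta_s$ holds somewhere in $X'$. Then $X'$ is joined to exactly $f(S)$ slots, and the second group of conjuncts gives $|X'|\leq f(S)$. Hence some matching covers $X$.

The Mendelsohn--Dulmage theorem~\cite{MD58} says that if one matching in a finite bipartite graph covers a set of left vertices and another covers a set of right vertices, then a single matching covers both sets. Apply it to the union of our two matchings. Assign to each matched successor the type of its slot. Every other successor lies outside $X$, so it satisfies some $\theta_s$ with $f(s)=\kappa$, and we assign this $s$ to it.
\end{proof}

\subsection{Separator Construction}

Fix profiles $T_1$ and $T_2$ of sides $1$ and $2$, and let $T=T_1\cup T_2$. A \emph{case} $\cmf$ assigns a mosaic $\cmf(\nu)\subseteq T$ to each named $\nu\in T$. It is the union of its \emph{halves} $\cmf^1$ and $\cmf^2$, its restrictions to the named types in $T_1$ and in $T_2$. A \emph{history} of length $k\leq K$ is a sequence $h=\cmf_0\cdots\cmf_{k-1}$ of cases such that
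\[
\cmf_0(\nu)\supseteq\cmf_1(\nu)\supseteq\dots\supseteq\cmf_{k-1}(\nu)\qquad\text{for all named }\nu\in T .
\]

For each history $h$ and each $t\in T$ we define an $\Lmc(\sigma)$-formula $\theta^h_t$. It says that $t$ has not yet been ruled out at the current point. For the empty history, let $\theta^\varepsilon_t=\lit(t)$. For $t\in T_i$, let
\[
\theta^{h\cmf}_t=\theta^h_t\ \wedge\ \eta^{h\cmf}_t\ \wedge\ \bigwedge_{R\in\sigma}\ \bigvee_{f}\step_R\bigl(f,(\theta^h_s)_{s\in T_i}\bigr),
\]
where $f$ ranges over the $R$-plans for $t$ over $T_i$. Here $\eta^{h\cmf}_t=\top$ if $t$ is not named, and
\[
\eta^{h\cmf}_\nu=\bigwedge_{s\in\cmf(\nu)}\theta^h_s\ \wedge\bigwedge_{s\in T\setminus\cmf(\nu)}\neg\theta^h_s .
\]
The last formula is the description that stands in for the nominals in $\nu$.

If $h$ has length $K$, let $\sep(h)$ be the conjunction of
\begin{itemize}
\item[(S1)] $\bigvee\{\theta^h_t\mid t\in T_1,\ \varphi_1\in t\}$;
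\item[(S2)] if $\Lmc$ has $@$, the formulae $@_a\theta^h_{T_1(a)}$ for all nominals $a\in\sigma$;
\item[(S3)] if $\Lmc$ has $U$, the formula $[U]\bigvee_{t\in T_1}\theta^h_t$ and all $\dia U\theta^h_t$ with $t\in T_1$.
\end{itemize}
For shorter histories let
\[
\sep(h)=\bigvee_{\cmf^1}\bigwedge_{\cmf^2}\sep\bigl(h\,(\cmf^1\cup\cmf^2)\bigr),
\]
where $\cmf^i$ ranges over the halves for side $i$ that are pointwise contained in the last case of $h$, and over all halves for side $i$ if $h$ is empty. Finally, displaying the dependence on the profiles, put
\[
\Sep=\bigvee_{T_1}\bigwedge_{T_2}\sep_{T_1,T_2}(\varepsilon).
\]

Given a model $\M$ and a history $h$, let $\lab_k(w)$ be the set of all $t\in T$ such that $w$ satisfies $\theta^{h'}_t$, where $h'$ is the prefix of $h$ of length $k$. Clearly $\lab_{k+1}(w)\subseteq\lab_k(w)$. We call $h$ \emph{truthful for $\M$ on side $i$} if $T_i$ is the profile of $\M$ and $\cmf_k(\nu)=\lab_k(x_\nu)$ for all $k<|h|$ and all named $\nu\in T_i$.

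\begin{lemma}\label{lem:truthful}
Let $h$ be truthful for $\M$ on side $i$. Then $\tp(w)\in\lab_{|h|}(w)$ for all points $w$. If $|h|<K$, there is a half $\cmf^i$, permitted in the definition of $\sep(h)$, such that every extension of $h$ by a case with this half is truthful for $\M$ on side $i$.
\end{lemma}

\begin{proof}
The first claim follows by induction on $|h|$. The step formula for the plan obtained by counting the successors of $w$ holds by Lemma~\ref{lem:step}. If $\tp(w)=\nu$ is named, then $w=x_\nu$, and the conjunct $\eta_\nu$ holds by truthfulness. For the second claim take $\cmf^i(\nu)=\lab_{|h|}(x_\nu)$, which is permitted because the labels decrease.
\end{proof}

It follows that $\varphi_1\models\Sep$. Given $\M,w\models\varphi_1$, choose the profile of $\M$ at the outermost disjunction and the half from Lemma~\ref{lem:truthful} at each later one. Whichever conjuncts are chosen in between, the resulting history is truthful for $\M$ on side~$1$. By the lemma, (S1)--(S3) hold at $w$.

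\subsection{Folding a Model}

Suppose now that $\M,w_2\models\varphi_2\wedge\Sep$, and let $W$ be the domain of $\M$. We show that $\varphi_1,\varphi_2$ are jointly $\Lmc(\sigma)$-consistent.

Descend through $\Sep$, choosing a true disjunct at each disjunction. At the conjunctions choose the profile of $\M$ and then the halves from Lemma~\ref{lem:truthful}. This yields profiles $T_1,T_2$ and a history $h=\cmf_0\cdots\cmf_{K-1}$, truthful for $\M$ on side~$2$, with $\M,w_2\models\sep(h)$. By the definitions and Lemmas~\ref{lem:step} and~\ref{lem:truthful}, its labels have the following properties.
\begin{itemize}
\item[(L1)] All types in $\lab_0(w)$ agree with $w$ on the atoms of $\sigma$, and $\tp(w)\in\lab_K(w)$.
\item[(L2)] If $t\in\lab_{k+1}(w)\cap T_i$ and $R\in\sigma$, then there are an $R$-plan $f$ for $t$ over $T_i$ and an $f$-assignment $E$ on the $R$-successors of $w$ such that $s\in\lab_k(v)$ for all $(v,s)\in E$.
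\item[(L3)] If $\nu\in\lab_{k+1}(w)$ is named, then $\lab_k(w)=\cmf_k(\nu)$.
\end{itemize}
A named type may occur in the labels of many points. To obtain models we have to redirect all these points to one representative. Write $\lab(w,k)$ for $\lab_k(w)$.

\begin{definition}
A \emph{folding} consists of an interval $J=[l,r]\subseteq[0,K]$ of integers, a map $\rho\colon W\times J\to W\times J$ whose values are called \emph{nodes}, and a \emph{credit} $\cred(q)\in\{0,\dots,n\}$ for each node $q$, subject to the following conditions.
\begin{itemize}
\item[(F1)] $\lab(v,k)\subseteq\lab(\rho(v,k))$ for all $(v,k)\in W\times J$.
\item[(F2)] All nodes $\rho(v,r)$ have credit $n$. If a node $(w,k)$ has positive credit, then $k>l$ and $\cred(\rho(v,k-1))\geq\cred(w,k)-1$ for all $v\in W$.
\item[(F3)] Each named type occurs in the label of at most one node, and such a node has credit $n$.
\end{itemize}
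\end{definition}

The credit of a node is the modal depth up to which its types will be satisfied.

\begin{lemma}\label{lem:folding}
A folding exists. In the global case there is one in which all credits are $n$.
\end{lemma}

\begin{proof}
\emph{Global case.} Let $D_k$ be the set of mosaics contained in $\lab_k(w)$ for some $w$. The sets $D_0\supseteq\dots\supseteq D_K$ are non-empty and have at most $2^\tau=K$ elements, so $D_k=D_{k+1}$ for some $k<K$. For each maximal $\m\in D_k$ choose $w_\m$ with $\m\subseteq\lab_{k+1}(w_\m)$. By maximality,
\[
\lab_{k+1}(w_\m)=\lab_k(w_\m)=\m .
\]
Let $J=[k,k+1]$. For each $v$ choose a maximal $\m\in D_k$ containing $\lab_k(v)$, and put $\rho(v,k)=\rho(v,k+1)=(w_\m,k+1)$. Give every node credit $n$. Then (F1) and (F2) hold. If $\nu$ is in the label of $(w_\m,k+1)$, then $\m=\cmf_k(\nu)$ by (L3). So $\nu$ determines the node, which gives (F3).

\emph{Local case.} Let $N_k$ be the set of named types that occur in $\lab_k(w)$ for some $w$. As $k$ runs from $0$ to $K-1$, the sets $N_k$ and $\cmf_k(\nu)$ decrease, so the pair $(N_k,\cmf_k)$ changes at most $\tau+\tau^2$ times. By the choice of $K$, it has a constant value $(N,\cmf)$ on some interval $[l-1,r+1]$ with $r=l+n$. Let $J=[l,r]$. By (L3),
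\begin{equation}\label{eq:window}
\text{if $k\in J$ and $\nu\in\lab_k(v)$, then $\nu\in N$ and $\lab_k(v)\subseteq\lab_{k-1}(v)=\cmf(\nu)$.}
\end{equation}
Each $\nu\in N$ occurs in some $\lab_{r+1}(w)$, and then $\lab_r(w)=\cmf(\nu)$ by (L3). So for each mosaic $\m$ in $\{\cmf(\nu)\mid\nu\in N\}$ we can fix one point $w_\m$ with $\lab_r(w_\m)=\m$.

If $k\in J$ and $\nu,\nu'\in\lab_k(v)$, then $\cmf(\nu)=\cmf(\nu')$. Indeed, \eqref{eq:window} gives $\nu'\in\cmf(\nu)=\lab_r(w_{\cmf(\nu)})$. A second use of \eqref{eq:window} gives $\cmf(\nu)\subseteq\cmf(\nu')$, and the other inclusion is symmetric. We may therefore define
\[
\rho(v,k)=\begin{cases}(w_{\cmf(\nu)},r)&\text{if $\lab_k(v)$ contains a named type $\nu$,}\\ (v,k)&\text{otherwise.}\end{cases}
\]
Give a node $(w,k)$ the credit $k-l$. Then (F1) follows from \eqref{eq:window}, and (F2) is immediate. A node whose label contains $\nu$ has the form $(w_{\cmf(\nu')},r)$, where $\nu'$ is also in its label. It thus equals $(w_{\cmf(\nu)},r)$, which gives (F3).
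\end{proof}

\begin{lemma}\label{lem:models}
If $\varphi_2\wedge\Sep$ is satisfiable, then $\varphi_1,\varphi_2$ are jointly $\Lmc(\sigma)$-consistent.
\end{lemma}

\begin{proof}
Take $\M$, $w_2$, and $h$ as above, and a folding from Lemma~\ref{lem:folding}. For each $s\in T$ that occurs in no node of credit $n$, add a \emph{spare} node with label $\{s\}$ and credit $n$. For each $s\in T$, fix a node $\home(s)$ of credit $n$ whose label contains $s$. By (F3), a named type occurs in its home only.

We define a model $\N_i$ for $i=1,2$. Its points are the triples $[t,q,x]$, where $q$ is a node, $t\in\lab(q)\cap T_i$, and $x\in W\cup\{1,\dots,\kappa\}$. For named $t$, we identify the triples that differ only in $x$. Variables and nominals in $\sub$ are interpreted according to the type $t$. Each such nominal then denotes exactly one point, and this point has credit $n$. For $R$ in $\sigma$ or in the inputs, the $R$-successors of $[t,q,x]$ are as follows.
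\begin{itemize}
\item If $\cred(q)=0$, there are none.
\item If $\cred(q)>0$, $q=(w,k)$ is not spare, and $R\in\sigma$, take $f$ and $E$ from (L2). The successors are the points $[s,\rho(v,k-1),v]$ with $(v,s)\in E$. They exist by (F1) and (F2).
\item Otherwise take any $R$-plan $f$ for $t$ over $T_i$. The successors are the points $[s,\home(s),j]$ with $s\in T_i$ and $1\leq j\leq f(s)$.
\end{itemize}
In the last two cases there is a successor of type $s$ iff $f(s)>0$. For $\Lmc\in\GL$, an assignment uses each named type at most once, as $f(\nu)\leq1<\kappa$. Distinct $v$ then give distinct successors, and the number of successors of type $s$, counted up to $\kappa$, is $f(s)$.

We claim that, for $\chi\in\sub$ of modal depth at most $\cred(q)$,
\[
\N_i,[t,q,x]\models\chi\quad\text{iff}\quad\chi\in t .
\]
The proof is by induction on $\chi$, and the atomic and Boolean cases are clear. For $\dia{\geq k\,R}\chi'$, all successors have credit at least $\cred(q)-1$, so the induction hypothesis applies to them. The claim follows since $f$ is an $R$-plan for $t$ and $k\leq\kappa$, with $k=1$ if $\Lmc\in\HL$. For $@_a\chi'$, the point named $a$ has type $T_i(a)$ and credit $n$. A formula $\dia U\chi'$ occurs only in the global case, where all credits are $n$, and the types of the points of $\N_i$ are exactly those in $T_i$. In these two cases the claim follows since $T_i$ is a profile.

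Let $Z$ link the points of $\N_1$ and $\N_2$ that have the same node. This node is not spare, as its label meets both sides. Linked points agree on the atoms of $\sigma$ by (L1). At a node of credit $0$, neither point has successors. At a node $(w,k)$ of positive credit and for $R\in\sigma$, every $R$-successor $v$ of $w$ gives each of the two points a successor with node $\rho(v,k-1)$, and all their successors arise in this way. For $\Lmc\in\GL$, this is a bijection between the $R$-successors of $w$ and those of either point. So $Z$ satisfies the successor conditions.

If $\Lmc$ has $@$ and $a\in\sigma$, then $T_1(a),T_2(a)\in\lab_K(a^\M)$ by (S2) and (L1). By (F1), both points named $a$ have the node $\rho(a^\M,r)$, so they are linked. Suppose that $\Lmc$ has $U$. By (S3) and (L1), every $s\in T$ occurs in some $\lab_K(v)$, and hence in the node $\rho(v,r)$. So there are no spare nodes. Also by (S3) and (L1), every label meets both sides. Hence every point is linked.

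Thus $Z$ is an $\Lmc(\sigma)$-bisimulation. By (S1) and (L1), the node $\rho(w_2,r)$ contains types $t_1\in T_1$ and $t_2\in T_2$ with $\varphi_i\in t_i$. It has credit $n$, so $Z$ links a point satisfying $\varphi_1$ to a point satisfying $\varphi_2$.
\end{proof}

We can now prove the following, which implies Theorem~\ref{thm:main1}.

\begin{theorem}\label{thm:forward}
Let $\Lmc\in\HL\cup\GL$. If $\varphi_1,\varphi_2$ are not jointly $\Lmc(\sigma)$-consistent, then $\Sep$ is an $\Lmc(\sigma)$-separator for them. Its DAG can be computed in time $2^{2^{O(n)}}$. In the local case, $\Sep$ can be written out as a formula within this bound.
\end{theorem}

\begin{proof}
We have seen that $\varphi_1\models\Sep$, and $\varphi_2\models\neg\Sep$ by Lemma~\ref{lem:models}.

There are at most $2^\tau$ pairs of profiles and at most $(\kappa+1)^\tau$ plans over each profile, where $\kappa=2^{O(n)}$. Plans and profiles are defined syntactically, so they can be listed in time $2^{2^{O(n)}}$. A history is determined by its length and, for each pair $(\nu,s)$, the number of its cases $\cmf$ with $s\in\cmf(\nu)$. So each pair of profiles has at most
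\[
(K+1)^{\tau^2+1}=2^{2^{O(n)}}
\]
histories, in the global as well as the local case.

Each formula $\theta^h_t$ or $\sep(h)$ arises by substituting other such formulae into a template of size at most $B=2^{2^{O(n)}}$, and this template can be written down in time $2^{2^{O(n)}}$. This proves the bound for the DAG. By induction, $\theta^h_t$ has size at most $B^{|h|+1}$. For each pair of profiles, each $\sep(h)$ is used once in $\Sep$, so $|\Sep|\leq 2^{2^{O(n)}}B^{K+1}$. In the local case $K=2^{O(n)}$, so $|\Sep|=2^{2^{O(n)}}$ and the DAG can be unfolded in the stated time.
\end{proof}

In the global case the same estimate gives triply exponential size. The construction therefore also attains the size bounds of~\cite{JKW26ext}.

\section{Separators in Hybrid Logics with Converse}\label{sec:converse}

A folding redirects edges to nodes with larger labels. With converse modalities, each added type would need a matching predecessor, and nothing provides one. We therefore use a different construction.

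Let $\Lmc\in\CL$, and assume that $\varphi_1,\varphi_2$ are not jointly $\Lmc(\sigma)$-consistent. We conjoin to each $\varphi_i$ a fresh nominal $o_i\notin\sigma$. This preserves the assumption and does not change the separators. It ensures that the points of evaluation have named types.

\subsection{From Queries to Separators}

A \emph{query algorithm} is a deterministic algorithm that receives $\varphi_1,\varphi_2,\sigma$ and has access to pointed models $\M_1,w_1\models\varphi_1$ and $\M_2,w_2\models\varphi_2$. It can inspect them only by asking whether $\M_i,w_i\models\psi$. Here $\psi\in\Hmc^-_{@,U}$ is over any signature and is written down as a DAG.

\begin{lemma}\label{lem:queries}
Let a bound $b\geq n$ be given. Suppose that, for every such pair of pointed models, a query algorithm outputs within $b$ steps the DAG of an $\Lmc(\sigma)$-formula that is true at $w_1$ and false at $w_2$. Then an $\Lmc(\sigma)$-separator for $\varphi_1,\varphi_2$ can be written out in time $2^{b^{O(1)}}$.
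\end{lemma}

\begin{proof}
Let the algorithm end by asking both models about its output. Simulate it on all sequences of answers, and cut off the runs that exceed the time bound. This gives a binary tree of depth $O(b)$. For a vertex $v$, let $\alpha_i(v)$ be the conjunction of $\varphi_i$ and the queries put to $\M_i$ on the way to $v$, each negated if the answer was negative. We construct a separator for $\alpha_1(v),\alpha_2(v)$ from the leaves upwards.

At a leaf take $\bot$ if $\alpha_1(v)$ is unsatisfiable, and otherwise $\top$ if $\alpha_2(v)$ is unsatisfiable. If both are satisfiable, then some pair of models gives exactly the answers leading to $v$. The run was then not cut off, and its output is a separator because of the last two queries. At a vertex that queries $\M_1$, take the disjunction of the separators for its two children. This is correct because $\alpha_1(v)$ is equivalent to the disjunction of the formulae $\alpha_1$ at the children, while $\alpha_2$ does not change. At a vertex that queries $\M_2$, take the conjunction.

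Each output has size $2^{O(b)}$ when unfolded, and hence so has the separator at the root. Satisfiability in $\Hmc^-_{@,U}$ is decidable in exponential time~\cite{ABM00,SV01}. This remains true for DAGs, since subformulae can be abbreviated by fresh variables defined under $[U]$. So each leaf is processed in time $2^{b^{O(1)}}$.
\end{proof}

It remains to give a query algorithm with $b=2^{2^{O(n)}}$.

\subsection{Descriptions and Mosaic Elimination}\label{sec:elim}

Fix $\M_1,w_1$ and $\M_2,w_2$, with $\M_i$ used on side $i$. Let $W$ be the disjoint union of their domains. Formulae are evaluated at each point in its own model. For $\xi\in\Lmc(\sigma)$, let
\[
\mos(\xi)=\{\tp(x)\mid x\in W,\ x\models\xi\}.
\]
This mosaic can be computed by one query $\dia U(\hat t\wedge\xi)$ for each type $t$, where $\hat t$ is the conjunction of the members of $t$ and the negations of the other members of $\sub$. Let $T=\mos(\top)$. From now on, types are members of $T$ and mosaics are subsets of $T$. Note that $x_\nu\models\xi$ iff $\nu\in\mos(\xi)$.

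The algorithm works in \emph{phases}. It maintains a finite set $\Delta\subseteq\Lmc(\sigma)$, which initially consists of the atoms of $\sigma$. The \emph{description} $A_\nu$ is the conjunction of those formulae $\delta$ and $\neg\delta$, for $\delta\in\Delta$, that are true at $x_\nu$. Let $\m_\nu=\mos(A_\nu)$. Then $\nu\in\m_\nu$, and $\nu'\in\m_\nu$ implies $\m_{\nu'}=\m_\nu$.

Let $\omega_i=\tp(w_i)$, the type of side $i$ that contains $o_i$. If $\omega_2\notin\m_{\omega_1}$, the algorithm outputs $A_{\omega_1}$ and stops. Otherwise it adds to $\Delta$ a \emph{useful} formula, by which we mean a formula $\xi\in\Lmc(\sigma)$ such that
\[
\nu\in\mos(\xi)\quad\text{and}\quad\m_\nu\not\subseteq\mos(\xi)\qquad\text{for some named }\nu .
\]
This makes $\m_\nu$ smaller and enlarges no $\m_{\nu'}$. So at most $\tau^2$ formulae are ever added.

We have to find a useful formula when $\omega_2\in\m_{\omega_1}$. In this situation any $\Lmc(\sigma)$-formula on which $w_1$ and $w_2$ disagree is useful. Suppose that $\Lmc$ has $@$ and that $\tp(a^{\M_2})\notin\m_\nu$, where $a\in\sigma$ and $\nu=\tp(a^{\M_1})$. Then $@_aA_\nu$ is such a formula. We may therefore assume:
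\begin{itemize}
\item[($*$)] $\omega_2\in\m_{\omega_1}$ and, if $\Lmc$ has $@$, then $\tp(a^{\M_2})\in\m_{\tp(a^{\M_1})}$ for all nominals $a\in\sigma$.
\end{itemize}

We run mosaic elimination with the mosaics $\m_\nu$ prescribed for the nominals. A non-empty mosaic $\m$ is \emph{admissible} if
\begin{itemize}
\item all $t\in\m$ have the same formula $\lit(t)$, which we denote by $\lit(\m)$;
\item $\m=\m_\nu$ for every named $\nu\in\m$;
\item if $\Lmc$ has $U$, then $\m$ contains types of both sides.
\end{itemize}
For a role $P$ and types $t,s$ of the same side, write $t\coh_Ps$ if $\chi\in s$ implies $\dia P\chi\in t$ for all $\dia P\chi\in\sub$, and $\chi\in t$ implies $\dia{P^-}\chi\in s$ for all $\dia{P^-}\chi\in\sub$. The types of a point and of any of its $P$-successors are related in this way. Put
\[
P(\m)=\{s\in T\mid t\coh_Ps\text{ for some }t\in\m\},
\]
and write $\m\coh_P\m'$ if $\m'\subseteq P(\m)$ and $\m\subseteq P^-(\m')$. On types and on mosaics, $\coh_{P^-}$ is the converse of $\coh_P$.

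Let $\Zmc_0$ be the set of admissible mosaics. Let $\Zmc_{r+1}$ contain the admissible $\m$ such that, for every $\sigma$-role $P$ and all $\dia P\chi\in t\in\m$, there are $\m'\in\Zmc_r$ and $s\in\m'$ with $\m\coh_P\m'$, $t\coh_Ps$, and $\chi\in s$. These sets decrease, so $\Zmc_K=\Zmc_{K+1}$ for $K=2^\tau$.

\begin{lemma}\label{lem:uncovered}
Under \textup{($*$)}, some type in $T$ belongs to no mosaic in $\Zmc_K$.
\end{lemma}

\begin{proof}
Suppose that every type belongs to a mosaic in $\Zmc_K$. Let the points of $\N_i$ be the pairs $(t,\m)$ with $\m\in\Zmc_K$ and $t\in\m$ of side $i$, and interpret variables and nominals according to $t$. A named type $\nu$ occurs in exactly one mosaic in $\Zmc_K$, namely $\m_\nu$, so nominals denote single points. Put an $R$-edge from $(t,\m)$ to $(s,\m')$ if $t\coh_Rs$ and, when $R\in\sigma$, also $\m\coh_R\m'$.

By induction on $\chi\in\sub$, the point $(t,\m)$ satisfies $\chi$ iff $\chi\in t$. Consider $\dia P\chi$. If it holds at $(t,\m)$, it belongs to $t$ by the definition of $\coh_P$. Conversely, let $\dia P\chi\in t$. If $P$ is a $\sigma$-role, a suitable successor exists since $\m\in\Zmc_{K+1}$. Otherwise, as $t$ is realized in $\M_i$, there is $s\in T$ with $t\coh_Ps$ and $\chi\in s$, and any point of type $s$ is a suitable successor. The cases of $@$ and $U$ hold because the types of the points of $\N_i$ are exactly those realized in $\M_i$.

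Link the points of $\N_1$ and $\N_2$ that have the same mosaic. Linked points agree on the atoms of $\sigma$. If $P$ is a $\sigma$-role and $(s,\m')$ is a $P$-successor of $(t,\m)$, then $\m\coh_P\m'$. As $\m\subseteq P^-(\m')$, every point with mosaic $\m$ has a $P$-successor with mosaic $\m'$. The condition for $@$ holds by ($*$), and that for $U$ by admissibility. So we have an $\Lmc(\sigma)$-bisimulation. By ($*$) it links $(\omega_1,\m_{\omega_1})$ to $(\omega_2,\m_{\omega_1})$. Thus $\varphi_1,\varphi_2$ are jointly $\Lmc(\sigma)$-consistent, contrary to our assumption.
\end{proof}

\subsection{Finding a Useful Formula}

We turn the elimination into formulae. Informally, $\fit_r(\m)$ says that the mosaic $\m$ fits the current point for $r$ steps. For admissible $\m$, $t\in\m$, an arbitrary mosaic $\mathsf{u}$, and $s\in T$, define
\begin{align*}
\fit_0(\m)&=\lit(\m)\wedge\bigwedge_{\nu\in\m}A_\nu\wedge\bigwedge_{\nu\,:\,\m\not\subseteq\m_\nu}\neg A_\nu,\\
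\cov_r(\mathsf{u},s)&=\bigvee\{\fit_r(\m')\mid\m'\text{ admissible},\ s\in\m'\subseteq\mathsf{u}\},\\
\nxt_{r+1}(\m,t)&=\bigwedge_P\Bigl([P]\bigvee_{t\coh_Ps}\cov_r(P(\m),s)\Bigr)\\
&\qquad\wedge\ \bigwedge_P\bigwedge_{\dia P\chi\in t}\Bigl(\dia P\bigvee_{t\coh_Ps,\ \chi\in s}\cov_r(P(\m),s)\Bigr),\\
\fit_{r+1}(\m)&=\fit_0(\m)\wedge\bigwedge_{t\in\m}\nxt_{r+1}(\m,t).
\end{align*}
Here $P$ ranges over the $\sigma$-roles. Enlarging $\mathsf{u}$ weakens $\cov_r(\mathsf{u},s)$, and therefore enlarging $\m$ weakens $\nxt_{r+1}(\m,t)$.

\begin{lemma}\label{lem:fit}
Let $x\in W$, and let $\m,\m'$ be admissible.
\begin{enumerate}
\item If $x$ satisfies $\fit_r(\m)$ and $\fit_r(\m')$, then $\m\cup\m'$ is admissible and $x$ satisfies $\fit_r(\m\cup\m')$.
\item If $x$ satisfies $\fit_r(\m)$, then $\m\in\Zmc_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\m$ contains a named type $\nu$, then $x\models A_\nu$. The last conjunct of $\fit_0(\m')$ then forces $\m'\subseteq\m_\nu=\m$, and there is nothing to prove. The same applies if $\m'$ contains a named type. Otherwise $\m\cup\m'$ is admissible, as all its types agree with $x$ on the atoms of $\sigma$. If $\m\cup\m'\not\subseteq\m_\nu$, then $\m\not\subseteq\m_\nu$ or $\m'\not\subseteq\m_\nu$, and so $x\models\neg A_\nu$. Hence $x\models\fit_0(\m\cup\m')$. For $r>0$, the remaining conjuncts hold because enlarging the mosaic weakens $\nxt_r$.

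(2) We use induction on $r$, the case $r=0$ being trivial. Let $x\models\fit_{r+1}(\m)$ and $\dia P\chi\in t\in\m$ for a $\sigma$-role $P$. Some $P$-successor $y$ of $x$ satisfies $\cov_r(P(\m),s)$ for a type $s$ with $t\coh_Ps$ and $\chi\in s$. Let $\m'$ be the union of all admissible $\m''\subseteq P(\m)$ with $y\models\fit_r(\m'')$. Then $s\in\m'\subseteq P(\m)$. By (1) and the induction hypothesis, $\m'\in\Zmc_r$. For each $t'\in\m$, the box conjunct of $\nxt_{r+1}(\m,t')$ gives $s'\in\m'$ with $t'\coh_Ps'$. Hence $\m\coh_P\m'$, as required.
\end{proof}

Call $\gamma\in\Lmc(\sigma)$ \emph{$r$-deficient} if some $x\in W$ satisfies $\gamma\wedge\neg\cov_r(\mos(\gamma),\tp(x))$. Equivalently, $s\in\mos(\gamma\wedge\neg\cov_r(\mos(\gamma),s))$ for some $s\in T$, so this property can be tested by queries. By Lemma~\ref{lem:uncovered} and Lemma~\ref{lem:fit}(2), the formula $\top$ is $K$-deficient. The next lemma follows a deficiency along a single path until a useful formula appears.

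\begin{lemma}\label{lem:descent}
Assume \textup{($*$)}, and let $\gamma$ be $r$-deficient. With $2^{2^{O(n)}}$ queries one can find $\beta\in\Lmc(\sigma)$ such that one of the following holds.
\begin{enumerate}
\item $\beta$ is useful.
\item $\Lmc$ has $U$ and $\dia U\beta$ is useful.
\item $r>0$ and $\dia{P^-}\beta$ is $(r-1)$-deficient for some $\sigma$-role $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Find $s$ with $s\in\mos(\xi)$, where $\xi=\gamma\wedge\neg\cov_r(\mos(\gamma),s)$. Let $\delta_1,\dots,\delta_k$ list the members of $\Delta$ and, if $r>0$, all formulae $\nxt_r(\m',t)$ with $\m'$ admissible and $t\in\m'$. Choose $\epsilon_j\in\{\delta_j,\neg\delta_j\}$ one after another so that $s\in\mos(\xi\wedge\epsilon_1\wedge\dots\wedge\epsilon_j)$ remains true. Put
\[
\beta=\gamma\wedge\epsilon_1\wedge\dots\wedge\epsilon_k,\qquad\m=\mos(\beta),
\]
and let $x$ be a point of type $s$ that satisfies $\xi\wedge\beta$. Then $s\in\m\subseteq\mos(\gamma)$. All points satisfying $\beta$ agree on $\Delta$. So the types in $\m$ agree on the atoms of $\sigma$, and for each named $\nu$,
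\begin{equation}\label{eq:cell}
\nu\in\m\ \Longrightarrow\ x\models A_\nu\ \Longrightarrow\ \m\subseteq\m_\nu .
\end{equation}

Suppose that $\m$ is not admissible. One possible reason is that $\m\neq\m_\nu$ for some $\nu\in\m$. Then $\m_\nu\not\subseteq\m$ by \eqref{eq:cell}, so $\beta$ is useful. The only other possible reason is that $\Lmc$ has $U$ and $\m$ meets just one side. Then $w_1$ and $w_2$ disagree on $\dia U\beta$, so this formula is useful.

Suppose that $\m$ is admissible. By \eqref{eq:cell}, $x\models\fit_0(\m)$. But $x\not\models\fit_r(\m)$, since this formula is a disjunct of $\cov_r(\mos(\gamma),s)$. So $r>0$, and $x\not\models\nxt_r(\m,t)$ for some $t\in\m$. Then $\neg\nxt_r(\m,t)$ is a conjunct of $\beta$.

Since $t\in\mos(\beta)$, some point $y$ of type $t$ satisfies $\beta$. If for all $\sigma$-roles $P$ every $P$-successor $z$ of $y$ satisfied $\cov_{r-1}(P(\m),\tp(z))$, then $y$ would satisfy $\nxt_r(\m,t)$. So this fails for some $P$ and $z$. The point $z$ satisfies $\gamma'=\dia{P^-}\beta$, and $\mos(\gamma')\subseteq P(\m)$. Hence $z\not\models\cov_{r-1}(\mos(\gamma'),\tp(z))$, and $\gamma'$ is $(r-1)$-deficient.
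\end{proof}

We obtain the following, which implies Theorem~\ref{thm:main2}.

\begin{theorem}\label{thm:converse}
Let $\Lmc\in\CL$. If $\varphi_1,\varphi_2$ are not jointly $\Lmc(\sigma)$-consistent, then an $\Lmc(\sigma)$-separator for them can be computed and written out in time $2^{2^{2^{O(n)}}}$.
\end{theorem}

\begin{proof}
In a phase in which ($*$) holds, the query algorithm starts from $\gamma=\top$ and $r=K$. It applies Lemma~\ref{lem:descent} and tests by queries which alternative holds. In the third alternative it continues with $\dia{P^-}\beta$ and $r-1$. After at most $K+1$ applications it has a useful formula.

Keep all formulae in one DAG. In each phase, the formulae $A_\nu$, $\fit_r$, $\cov_r$, and $\nxt_r$ for $r\leq K$ add $2^{2^{O(n)}}$ vertices to it, and so does each application of the lemma. There are at most $\tau^2+1$ phases. Hence the DAG, the number of queries, and the running time are all bounded by $2^{2^{O(n)}}$. Now apply Lemma~\ref{lem:queries}.
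\end{proof}

\section{Separator Size: Lower Bounds}

In both lower bounds, $\varphi_1$ says that some $R$-successor is also an $S$-successor, and $\varphi_2$ certifies that this fails even up to bisimilarity. The following lemma then forces a separate subformula for each candidate successor.

\begin{lemma}\label{lem:count}
Let $\Lmc\in\HL\cup\GL\cup\CL$, and let $\sigma$ be a signature without nominals that contains the relation symbol $S$. Suppose that a model has non-empty sets of points $B_j$ and points $u_j,v_j$, for $j$ in a finite set $J$, such that:
\begin{enumerate}
\item all points in $B_j$ satisfy the same $\Lmc(\sigma)$-formulae, and $B_j$ is infinite if $\Lmc\in\GL$;
\item the $S$-successors of $u_j$ form $\bigcup_{k\in J}B_k$, and those of $v_j$ form $\bigcup_{k\neq j}B_k$;
\item $u_j$ and $v_j$ agree on the variables in $\sigma$ and have the same $P$-successors for every $\sigma$-role $P\neq S$.
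\end{enumerate}
Then every $\theta\in\Lmc(\sigma)$ that is true at all $u_j$ and false at all $v_j$ has DAG-size at least $|J|$.
\end{lemma}

\begin{proof}
Take a minimal subformula of $\theta$ on which $u_j$ and $v_j$ disagree. By minimality and (3), and since formulae $\dia U\chi$ have the same value at all points, it has the form $\dia{\geq g\,S}\chi_j$, with $g=1$ unless $\Lmc\in\GL$. By (2) it is true at $u_j$ and false at $v_j$. By (1), $\chi_j$ is then false throughout $B_k$ for all $k\neq j$, and true throughout $B_j$. So the subformulae $\chi_j$ are pairwise distinct.
\end{proof}

In the constructions below, $\varphi_1$ and $\varphi_2$ share only symbols from $\sigma$. After conjoining to both a tautology of size $O(n)$ that mentions all of $\sigma$, their separators are exactly the Craig interpolants for $\varphi_1\to\neg\varphi_2$. So the next two theorems imply Theorem~\ref{thm:main3}.

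\subsection{Without Converse}

\begin{theorem}
For every $n\geq1$ there are $\sigma$ and $\varphi_1,\varphi_2\in\Hmc$, of size $O(n)$ and modal depth at most four, that have an $\Hmc(\sigma)$-separator and whose $\Gmc_{@,U}(\sigma)$-separators all have DAG-size at least $2^{2^{n-1}}$.
\end{theorem}

\begin{proof}
Let $\sigma=\{R,S,p_1,\dots,p_n\}$. We use further variables $q_1,\dots,q_n$ and nominals $a,b$. For $P\in\{R,S\}$, let
\[
\mathsf{copy}_P=\bigwedge_{l=1}^n\bigl((p_l\to[P][R]q_l)\wedge(\neg p_l\to[P][R]\neg q_l)\bigr),\qquad \mathsf{eq}=\bigwedge_{l=1}^n(p_l\leftrightarrow q_l).
\]
Put $\mathsf{hit}=\mathsf{copy}_R\wedge\dia R\dia R\mathsf{eq}$ and $\mathsf{miss}=\mathsf{copy}_S\wedge[S][R]\neg\mathsf{eq}$. We identify a valuation $\pi$ of $p_1,\dots,p_n$ with its conjunction of literals. Then $\pi\wedge\mathsf{hit}\models\dia R\dia R\pi$ and $\pi\wedge\mathsf{miss}\models\neg\dia S\dia R\pi$. Define
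\begin{align*}
\varphi_1&=\dia Ra\wedge\dia Sa,\\
\varphi_2&=[R][R]\bigl([R]b\wedge\mathsf{miss}\bigr)\wedge[S]\dia R\bigl(\dia Sb\wedge\mathsf{hit}\bigr).
\end{align*}

\emph{A separator exists.} Suppose that an $\Hmc(\sigma)$-bisimulation links $w_1\models\varphi_1$ to $w_2\models\varphi_2$. Then $a$ is linked to an $R$-successor $z$ and to an $S$-successor $z'$ of $w_2$, so $z$ and $z'$ satisfy the same $\Hmc(\sigma)$-formulae. Some $R$-successor of $z'$ satisfies $\pi\wedge\dia Sb\wedge\mathsf{hit}$ for some valuation $\pi$. If $b$ satisfies $\dia R\pi$, then $\dia R(\pi\wedge\dia S\dia R\pi)$ holds at $z'$, but it fails at $z$ because of $\mathsf{miss}$. Otherwise $\dia R(\pi\wedge\dia R\dia R\pi)$ holds at $z'$, but it fails at $z$ because of $[R]b$. So $\varphi_1,\varphi_2$ are not jointly $\Hmc(\sigma)$-consistent, and Theorem~\ref{thm:forward} gives a separator.

\emph{Separators are large.} Let $J$ consist of all sets of exactly $2^{n-1}$ valuations, so that $|J|\geq2^{2^{n-1}}$. A \emph{fan} for $X\in J$ consists of a top point that has, for each $\pi\in X$, one $R$-successor with valuation $\pi$. Build a model $\M$ from the following parts.
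\begin{itemize}
\item For $X,Y\in J$ and $\pi\in X\setminus Y$, a point $y_{X,Y,\pi}$ with valuation $\pi$. It has an $R$-edge to the top of a fresh fan for $X$ and an $S$-edge to the top of a fresh fan for $Y$.
\item For $X\in J$, an infinite set $B_X$ of points, each with $R$-edges to all $y_{X,Y,\pi}$.
\item For $X\in J$, points $u_X,v_X$ with $S$-edges as in Lemma~\ref{lem:count}, and each with one $R$-edge to the same point $z_X\in B_X$.
\end{itemize}
There are no other edges, and all variables are false where no valuation was specified.

Let $\theta$ be a $\Gmc_{@,U}(\sigma)$-separator and $X\in J$. Interpreting $a$ as $z_X$ makes $\varphi_1$ true at $u_X$, so $\M,u_X\models\theta$.

Let $\N$ arise from $\M$ by identifying all fans for $X$. The quotient map is a $\Gmc_{@,U}(\sigma)$-bisimulation, since it identifies no two $R$-successors and no two $S$-successors of a point. Let $b$ denote the top of the merged fan. Every other fan is attached to a unique point $y_{X',Y',\pi}$, and we give $q_1,\dots,q_n$ the values $\pi$ at its leaves. Each point $y_{X,Y,\pi}$ now satisfies $[R]b\wedge\mathsf{miss}$, as $Y\neq X$ and $\pi\notin Y$. For each $Y\neq X$ there is $\pi\in Y\setminus X$, and $y_{Y,X,\pi}$ satisfies $\dia Sb\wedge\mathsf{hit}$. So $\N,v_X\models\varphi_2$, and hence $\M,v_X\not\models\theta$. Lemma~\ref{lem:count} completes the proof.
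\end{proof}

\subsection{With Converse}

With converse, the candidates can be the leaves of a binary tree of doubly exponential depth. A formula certifies that a leaf differs from $b$ by walking towards the root and then down another branch to $b$. This certificate is sound up to bisimilarity provided that paths have bounded length.

To bound them we use a folklore fact. Call a sequence of numbers \emph{ruled} if between any two equal entries there is a larger one. A ruled sequence over $\{0,\dots,k-1\}$ has at most $2^k-1$ entries, by induction on $k$, since $k-1$ occurs at most once. This bound is attained by $\lambda(1),\dots,\lambda(2^k-1)$, where $\lambda(l)$ is the exponent of $2$ in $l$.

\begin{theorem}
For every $n\geq1$ there are $\sigma$ and $\varphi_1,\varphi_2\in\Hmc^-$, of size $O(n)$, that have an $\Hmc^-(\sigma)$-separator and whose $\Hmc^-_{@,U}(\sigma)$-separators all have DAG-size at least $2^{2^{2^n}-2}$.
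\end{theorem}

\begin{proof}
Let $\sigma$ consist of relation symbols $R,S,C,R_0,R_1$ and variables $p_1,\dots,p_n$. We also use nominals $a,b$, a relation symbol $V$, and variables $q_1,\dots,q_n,x,g,d_0,d_1$. The variables $p_l$ and $q_l$ encode numbers $p,q<2^n$ at each point. Let $\seen=\dia{V^-}b$, and let $\Psi$ be the conjunction of the following.
\begin{itemize}
\item[(i)] $[P]\seen$ for $P\in\{C,R_0,R_1,R_0^-,R_1^-\}$.
\item[(ii)] All $R_0$- and $R_1$-successors have the same value $q$ as the current point, and all $C$-successors have the value $q+1$ modulo $2^n$.
\item[(iii)] $(p=q)\to\neg x$, and $\bigl((p=q)\vee(x\wedge(p<q))\bigr)\to[R_0]x\wedge[R_1]x$.
\item[(iv)] $g\to b\vee\dia{R_0^-}g\vee\dia{R_1^-}g$.
\item[(v)] $d_e\to(\dia{R_0}\top\vee\dia{R_1}\top)\wedge[R_{1-e}]d_e\wedge[R_e](d_e\vee\dia{R_{1-e}^-}g)$, for $e\in\{0,1\}$.
\end{itemize}
With $n$ auxiliary variables for the carry bits in (ii), $\Psi$ has size $O(n)$. Define
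\begin{align*}
\varphi_1&=\dia R(a\wedge\dia Ca)\wedge\dia Sa,\\
\varphi_2&=[R]\bigl(b\wedge\seen\wedge[V]\Psi\bigr)\wedge[S]\bigl(\seen\wedge(d_0\vee d_1)\bigr).
\end{align*}

\emph{A separator exists.} Suppose that an $\Hmc^-(\sigma)$-bisimulation links $w_1\models\varphi_1$ to $w_2\models\varphi_2$. Then $a$ is linked to an $R$-successor of $w_2$. This successor is $b$ and satisfies $[V]\Psi$, so $\Psi$ holds wherever $\seen$ holds. The point $a$ is also linked to a point $z$ that satisfies $\seen\wedge d_e$ for some $e$. Because of its $C$-loop, $a$ is linked to all points on some infinite $C$-path from $b$. By (i) and (ii), for each $i<2^n$ it is thus linked to a point $b_i$ that satisfies $\seen$ and has $q=i$.

A \emph{track} is a finite directed path of $R_0$- and $R_1$-edges, and its \emph{word} is the sequence of their indices. The \emph{component} of a point is its connected component under these edges, ignoring direction. By (i) and (ii), $\Psi$ and $q=i$ hold throughout the component of $b_i$.

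Consider a track in the component of any point linked to $a$. The bisimulation gives a track with the same $p$-values in the component of $a$, and then one in the component of each $b_i$. By (iii) in the component of $b_i$, any two consecutive occurrences of $i$ among these values have a larger value between them. So the sequence of $p$-values is ruled. In particular, the tracks in the components of $b$ and $z$ have bounded length.

Let $\Omega$ be the set of words of the tracks that lead from $b$ to a point without $R_0$- and $R_1$-successors. It is finite and non-empty. As $b$ and $z$ are both linked to $a$, we get the same set if we start from $z$.

Take a word in $\Omega$ and a corresponding track from $z$. Its first point satisfies $d_e$, and by (v) its last point does not. So one of its edges leads from a point satisfying $d_e$ to a point $y$ that does not. By (v), this edge has index $e$, and $y$ has an $R_{1-e}$-predecessor that satisfies $g$. By (iv), we can go backwards from there through points satisfying $g$ for as long as we have not reached $b$. Since tracks have bounded length, we do reach $b$.

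Our word therefore has the form $\alpha\,e\,\beta$, and $\Omega$ also contains a word $\alpha'\,(1-e)\,\beta$. Order words lexicographically, reading from right to left and taking $e$ to be the smaller letter. Then the second word is larger than the first. So $\Omega$ has no largest element, a contradiction. Theorem~\ref{thm:converse} now gives a separator.

\emph{Separators are large.} Let $D=2^{2^n}-2$ and $J=\{0,1\}^D$. The model $\M$ contains the binary words of length at most $D$, with an $R_e$-edge from $\alpha e$ to $\alpha$. The word $\alpha$ has $p=\lambda(|\alpha|+1)$, which is less than $2^n$. Each $j\in J$ has a $C$-loop, and $B_j=\{j\}$. For each $j\in J$ add points $u_j,v_j$ with $p=0$, with one $R$-edge to $j$, and with $S$-edges as in Lemma~\ref{lem:count}. There are no other edges.

Let $\theta$ be an $\Hmc^-_{@,U}(\sigma)$-separator and $j\in J$. Interpreting $a$ as $j$ shows that $\M,u_j\models\theta$.

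Let $\N$ consist of copies $\M\times\{i\}$ for $i<2^n$, with the $C$-loop at $(k,i)$ replaced by a $C$-edge to $(k,i+1\bmod 2^n)$. The projection onto $\M$ is an $\Hmc^-_{@,U}(\sigma)$-bisimulation. Interpret the symbols outside $\sigma$ as follows.
\begin{itemize}
\item $b$ is $(j,0)$, and $V$ leads from $b$ to all copies of words.
\item On copy $i$ we have $q=i$, with the corresponding carry bits.
\item $x$ holds at $(\alpha,i)$ iff the sequence $\lambda(|\alpha|+2),\dots,\lambda(D+1)$ has an entry $\geq i$ and the first such entry is $i$.
\item $g$ holds exactly at the points $(\alpha,0)$ such that $\alpha$ is a prefix of $j$.
\item $d_e$ holds exactly at the points $(\alpha,0)$ such that $\alpha$ is not a prefix of $j$ and has the letter $e$ at the first position where it differs from $j$.
\end{itemize}
Then (i), (ii), and (iv) hold at all copies of words by construction, and (iii) holds because the sequence of values of $\lambda$ is ruled. For (v), let $d_e$ hold at $(\alpha e',0)$. The only edge of $R_0\cup R_1$ leaving this point is the $R_{e'}$-edge to $(\alpha,0)$. If $\alpha$ is not a prefix of $j$, then $d_e$ holds there too. Otherwise $e'=e$, and $\alpha(1-e)$ is a prefix of $j$, so $(\alpha,0)$ satisfies $\dia{R_{1-e}^-}g$.

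Finally, $(k,0)$ satisfies $d_0\vee d_1$ for every $k\in J\setminus\{j\}$. Thus $\N,(v_j,0)\models\varphi_2$, and hence $\M,v_j\not\models\theta$. By Lemma~\ref{lem:count}, $\theta$ has DAG-size at least $2^D$.
\end{proof}

\section{Discussion}

When interpolants exist, computing them as DAGs takes doubly exponential time for the logics in $\HL\cup\GL$ and triply exponential time for those in $\CL$, and neither bound can be improved. We close with one consequence and some limits of the results.

\subparagraph*{Ontologies.}
Theorems~\ref{thm:forward} and~\ref{thm:converse} allow $U$ in the inputs even when the separator may not use it. An ontology consisting of finitely many concept inclusions can be written as a formula $[U]\chi$. The interpolants for $\varphi\to\psi$ under this ontology are the separators for $\varphi\wedge[U]\chi$ and $\neg\varphi\wedge[U]\chi$. So, for any given signature and whenever they exist, $\mathcal{ALCOQ}$ interpolants under $\mathcal{ALCOQ}$ ontologies can be computed as DAGs in doubly exponential time. Likewise, $\mathcal{ALCIO}$ interpolants under $\mathcal{ALCIO}$ ontologies can be written out in triply exponential time. Taking $\psi=\varphi$ gives the same bounds for explicit definitions.

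\subparagraph*{Richer Languages.}
Our results do not cover grades and converse together. The folding of Section~\ref{sec:forward} does not control predecessors, and the models in Lemma~\ref{lem:uncovered} do not control numbers of successors. The question from~\cite{JKW26} about the hybrid $\mu$-calculus is not answered here either. Redirecting edges to a representative creates new infinite paths, and our construction does not check least fixed points along them.

\end{document}
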